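# Efficient Network Structures with Nonlinear Separable Connection Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the connection model with separable heterogeneous costs by letting agent $i$ pay $c_id_i^\alpha$ for $d_i$ links. For $\alpha\le 1$, we find an efficient network exactly for any number $n$ of agents. For $\alpha>1$, we fix the benefits, keep the $c_i$ in a fixed positive interval, and let $n$ grow. Efficient networks then place almost all pairs at distance exactly $\lfloor\alpha\rfloor+1$ and connect them through a core of cheapest agents, whose size is of order $n^{1-1/\lfloor\alpha\rfloor}$. At integer $\alpha$, this requires costs above a threshold, which we show is sharp. For $1<\alpha<2$, we characterize large efficient networks exactly. For non-integer $2<\alpha<4$, when many agents have nearly the lowest cost, we find the leading constant of the welfare loss. It is attained by a complete core for $\alpha<3$ and by a two-tier core built on a projective plane for $\alpha>3$.

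## 1 Introduction

Models of network formation ask which patterns of links best balance the value of access to others against the cost of maintaining relationships. The answer often involves a hub, and so it depends on how costs grow as one agent accumulates links.

Our starting point is the *connection model* of Jackson and Wolinsky (1996), where benefits decay with distance and the empty network, the star or the complete network is efficient. Heydari, Mosleh and Dalili (2015) gave each agent its own cost per link. They showed that the efficient network is a *generalized star* of diameter at most two, together with isolated agents. Later work obtained related structures with heterogeneous benefits (Song and van der Schaar, 2015; Olaizola and Valenciano, 2021) and with links of variable strength (Olaizola and Valenciano, 2022). In these results, the cost of a link does not depend on how many other links its endpoints hold.

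Nonlinear costs have appeared in neighboring settings. Golub and Livne (2010) find a jump from bounded degrees to degrees of order $\sqrt n$ in a random model of socializing. The closest mathematical work is by Chlamtáč, Dinitz and Robinson (2019). Their bounds for spanners determine, up to logarithmic factors, the least $\ell_p$ norm of the degrees of a graph with a prescribed diameter. In our problem distances are not prescribed, and we need bounds without logarithmic losses.

Here, we keep costs separable and heterogeneous but allow any exponent $\alpha>0$, the case of Heydari et al. being $\alpha=1$. We show that their structure holds for all concave costs, and we correct their rule for the size of the connected component. For large populations with bounded positive cost coefficients, a single hub remains efficient for $1<\alpha<2$. Beyond that range, the typical distance increases by one each time $\alpha$ passes an integer. Our main result, Proposition 2, establishes this for every $\alpha>1$, subject to a cost threshold at the integers. We then describe the core and obtain sharper results for non-integer $\alpha<4$.

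## 2 Model

Let $N=\{1,\dots,n\}$, with $n\ge2$. In a network $g$, let $d_i$ be the degree of $i$ and $\operatorname{dist}(i,j)$ the distance between $i$ and $j$. Benefits satisfy $b(1)>b(2)>\dots>0$ and $b(\infty)=0$. Utilities are

$$u_i(g)=\sum_{j\ne i}b(\operatorname{dist}(i,j))-c_id_i^\alpha,\qquad U(g)=\sum_i u_i(g),\tag{1}$$

where $0<c_1\le\dots\le c_n$. A network is *efficient* if it maximizes $U$.

Exchanging the positions of two agents does not change total benefits. Hence $c_i<c_j$ implies $d_i\ge d_j$ in an efficient network, and we label agents of equal cost so that $d_1\ge\dots\ge d_n$.

Put $f_i(d)=(b(1)-b(2))d-c_id^\alpha$. If the non-isolated agents form one component with $m$ members and diameter at most two, then

$$U(g)=m(m-1)b(2)+\sum_i f_i(d_i).\tag{2}$$

### 2.1 Efficient Structures under Concave Connection Costs

Lemma 1 gives the efficient structure in a model more general than (1), and Proposition 1 identifies the network. The lemma combines the rewiring argument of Heydari et al. with linearization, an idea familiar from the polytope of degree sequences (Peled and Srinivasan, 1989).

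**Lemma 1.** *Let each agent have its own positive, strictly decreasing benefit function $b_i$ and its own concave cost function $C_i(d_i)$. Every efficient network has at most one component with more than one agent, and that component has diameter at most two.*

*Moreover, some efficient network is empty or has the following generalized star form. There are numbers $\gamma_i$ such that a non-isolated agent with least $\gamma_i$ is linked to all other non-isolated agents, and two of the latter are linked iff $\gamma_i+\gamma_j<0$.*

**Proof.** Let $g$ be efficient. Choose $s_i$ with $C_i(d)\le C_i(d_i)+s_i(d-d_i)$ for all $d$, and let $U'$ be total utility under the linear costs $s_id$. Then $U(g')-U(g)\ge U'(g')-U'(g)$ for every $g'$. So $g$ maximizes $U'$, and every maximizer of $U'$ is efficient.

Put $\gamma_i=s_i-b_i(1)+b_i(2)$. For any network $g'$, with $A_i$ the component of $i$,

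$$U'(g')\le V(g'):=\sum_i(|A_i|-1)b_i(2)-\sum_{ij\in g'}(\gamma_i+\gamma_j).$$

Equality holds iff all components have diameter at most two.

In each component, take a breadth-first search tree rooted at an agent $h$ with least $\gamma_h$. For each $i\neq h$ not linked to $h$, replace the link to its parent by $ih$. This does not lower $V$, and it makes $U'=V$. Therefore $g$ maximizes $V$, and its components have diameter at most two.

Suppose $g$ has nontrivial components $A$ and $B$, whose least values of $\gamma$ are $\gamma_h\le\gamma_{h'}$ respectively. Adding the link $hh'$ changes $V$ by more than $\sum_{i\in B}b_i(2)-2\gamma_{h'}$. This quantity is positive if $\gamma_{h'}\le0$. If $\gamma_{h'}>0$, it is nonnegative, because $B$ has at least $|B|-1$ links and deleting all of them cannot raise $V$. Either way, we contradict the maximality of $V(g)$.

Finally, rewire $g$ as above. Every link in the component that avoids $h$ now contributes $-(\gamma_i+\gamma_j)$ to $V$, independently of the others. Keeping exactly those with $\gamma_i+\gamma_j<0$ gives the stated network. ∎

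**Proposition 1.** *In model (1), let $0<\alpha\le1$. For $2\le p\le q\le n$, define $T(p,p)=f_p(p-1)$ and, when $p<q$,*

$$T(p,q)=\max\{f_p(q-1)+T(p+1,q),\ f_q(p-1)+T(p,q-1)\}.$$

*The maximum total utility is the larger of $0$ and*

$$\max_{2\le m\le n}\{m(m-1)b(2)+f_1(m-1)+T(2,m)\}.$$

*If it is positive, the recursion yields, in $O(n^2)$ steps, an efficient network on $\{1,\dots,m\}$ with hub $1$ and all other agents isolated.*

**Proof.** If the network from Lemma 1 is nonempty, list its positions by increasing $\gamma$, with the hub first and isolated positions last. Degrees are nonincreasing along this list, so assigning agent $i$ to position $i$ preserves efficiency.

Consider an interval $[p,q]$, with $p<q$, whose agents are linked to all agents below $p$ and to none above $q$. We start with $[2,m]$. If $pq$ is a link, then $p$ is linked to the whole interval and has degree $q-1$, and we continue with $[p+1,q]$. Otherwise $q$ has no link inside the interval and has degree $p-1$, and we continue with $[p,q-1]$. Conversely, every sequence of these choices builds a network with hub $1$. Equation (2) completes the proof. ∎

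For $\alpha=1$, the best size $m$ therefore maximizes

$$\sum_{i=2}^m[2b(1)+2(i-2)b(2)-c_1-c_i]+\sum_{2\le i<j\le m}[2b(1)-2b(2)-c_i-c_j]^+ .$$

The arXiv version of Heydari et al. instead takes the last $m$ whose own term in the first sum is positive. With $b(1)=2$, $b(2)=1$ and $c=(2.7,2.8,2.9)$, that rule selects a star of total utility $-1.1$, which is worse than the empty network.

### 2.2 Efficient Structures under Convex Connection Costs

From now on, we fix $\alpha>1$, the function $b$, and constants $0<\underline c\le\bar c$. All $c_i$ lie in $[\underline c,\bar c]$ and may depend on $n$, and asymptotic notation refers to $n\to\infty$. Put

$$k=\lfloor\alpha\rfloor,\qquad \tau=\frac{\alpha-1}{k}\in(0,1),\qquad t=n^{1/k},\qquad S=\sum_i d_i^\alpha .$$

Let $P_j$ count the ordered pairs at distance $j$. Let $R$ count those at distance greater than $k+1$, including disconnected pairs.

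Lemma 2 bounds the number of short paths that a given expenditure can support, and Proposition 2 applies it to efficient networks. Part (a) of the lemma is known (Fiol and Garriga, 2009). Counting paths by entropy is a standard technique; compare Alon, Hoory and Linial (2002).

**Lemma 2.** *In every network:*

*(a) $P_j\le\sum_i d_i^j$ for all $j\ge1$.*

*(b) $P_{k+1}\le n^{1-\tau}S$.*

*(c) Let $M\ge1$ and $\eta=\min\{k+1-\alpha,\frac{\alpha-1}{\alpha+1}\}$. At most $2kM^{-\eta}n^{1-\tau}S$ ordered pairs at distance $k+1$ have a shortest path containing an intermediary of degree outside $[t/M,Mt]$.*

**Proof.** Consider a family of $F\ge1$ paths, each with $r\ge1$ intermediaries, no two of which have the same ordered pair of endpoints. Choose a member $(X_0,\dots,X_{r+1})$ uniformly at random. Write $H$ for entropy, and put $\ell_j=\mathbb E\log d_{X_j}$. By Jensen's inequality, any random agent $X$ and nonnegative function $\phi$ satisfy

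$$H(X)+\mathbb E\log\phi(X)\le\log\sum_u\phi(u).\tag{3}$$

Reveal an intermediary $X_j$, and then reveal the path outward in both directions. The chain rule gives $\log F\le H(X_j)+\ell_j+\sum_{l=1}^r\ell_l$. Choosing $j$ with the largest $\ell_j$ and applying (3) with $\phi(u)=d_u^a$, we get

$$\log F\le\log\sum_u d_u^a+\sum_{l=1}^r\ell_l-(a-1)\max_{1\le l\le r}\ell_l.\tag{4}$$

Taking $a=r+1$ proves (a) for $j\ge2$. The case $j=1$ is immediate.

Now take $r=k$ and $a=\alpha$. Put $\lambda_l=\ell_l-\log t$ for $1\le l\le k$, and $\theta=\log\bigl(F/(n^{1-\tau}S)\bigr)$. Since $t^{k+1-\alpha}=n^{1-\tau}$ and $k\le\alpha$, inequality (4) gives

$$\theta\le\sum_{l=1}^k\lambda_l-(\alpha-1)\lambda_{\max}\le\lambda_{\min}+(k-\alpha)\lambda_{\max}\le(k+1-\alpha)\lambda_{\min}.\tag{5}$$

At most $n$ paths start at any one agent, so

$$\log(F/n)\le H(X_0)\le H(X_1)+\ell_1\le\log S-(\alpha-1)\ell_1 .$$

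The same argument applies at the other end. Hence

$$\theta\le-(\alpha-1)\lambda_1,\qquad\theta\le-(\alpha-1)\lambda_k.\tag{6}$$

If $\lambda_1\le0$, then (5) gives $\theta\le0$. Otherwise (6) does. This proves (b).

For (c), choose one offending path for each pair. Sort these paths into $2k$ families according to the position of an offending intermediary and whether its degree is too low or too high.

In a family with low degree, $\lambda_{\min}\le-\log M$, so (5) gives $\theta\le-(k+1-\alpha)\log M$. A family with high degree requires $k\ge2$, since $t=n$ when $k=1$. In such a family $\lambda_{\max}\ge\log M$, so (5) and (6) give

$$\theta\le\lambda_1+\lambda_k+(k-1-\alpha)\lambda_{\max}\le-\frac{2\theta}{\alpha-1}-\log M .$$

Thus $\theta\le-\eta\log M$ in every family, and (c) follows. ∎

Define the *welfare loss* by $L(g)=n(n-1)b(k+1)-U(g)$. Put $\sigma=b(k)-b(k+1)$ if $\alpha$ is an integer, and $\sigma=0$ otherwise.

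**Proposition 2.** *Let $\alpha>1$ and $\underline c>\sigma$, a condition that is automatic for non-integer $\alpha$. For large $n$, every efficient network is connected, and all but $O(n^{1+\tau})=o(n^2)$ ordered pairs are at distance exactly $\lfloor\alpha\rfloor+1$. Moreover, $S=\Theta(n^{1+\tau})$ and*

$$(c_1-\sigma-o(1))\,n^{1+\tau}\le L(g)\le(\bar c\,k^\alpha+o(1))\,n^{1+\tau}.$$

**Proof.** We first construct a benchmark $g_0$. Let $q=\lceil t\rceil$, and label $q^{k-1}$ hubs by the words of length $k-1$ over $q$ letters. Link two hubs when their words differ in one position. Attach every other agent to one hub, as evenly as possible. For $k=1$, this is a star.

The diameter of $g_0$ is at most $k+1$, and each hub has degree at most $kt+1$. Its loss is therefore at most its total cost, which is at most

$$\bar c\,[q^{k-1}(kt+1)^\alpha+n]=(\bar c\,k^\alpha+o(1))n^{1+\tau}.$$

This proves the upper bound.

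For any network,

$$L\ge c_1S-\sum_{j\le k}(b(j)-b(k+1))P_j+(b(k+1)-b(k+2))R .$$

When $j<\alpha$, we have $d^j\le\varepsilon d^\alpha+O_\varepsilon(1)$ for every $\varepsilon>0$. Lemma 2(a) then gives, for every $\varepsilon>0$,

$$L\ge(c_1-\sigma-\varepsilon)S+(b(k+1)-b(k+2))R-O_\varepsilon(n).$$

Taking $\varepsilon=(\underline c-\sigma)/2$ shows that $S$ and $R$ are $O(n^{1+\tau})$ in an efficient network. Since $\varepsilon$ is arbitrary, we also obtain

$$L\ge(c_1-\sigma)S-o(n^{1+\tau}).\tag{7}$$

Lemma 2(a) gives $P_j\le S$ for $j\le k$, and hence $P_{k+1}=n^2-O(n^{1+\tau})$. Lemma 2(b) now yields $S\ge(1-o(1))n^{1+\tau}$, and (7) proves the lower bound.

It remains to prove connectedness. Since $R$ and $S$ are $o(n^2)$, some agent $i$ has $d_i^\alpha\le n$ and at least $n/2$ others within distance $k+1$. Suppose there is a component not containing $i$. Its total utility is nonnegative, since otherwise we could delete its links. It therefore contains an agent $j$ with $\underline c\,d_j^\alpha\le nb(1)$. Adding $ij$ costs $O(n^{1-1/\alpha})$ and adds at least $nb(k+2)$ in benefits, a contradiction for large $n$. ∎

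### 2.3 Characteristics of Networks with Convex Costs

#### 2.3.1 Core-periphery structure

Efficiency also determines which agents act as intermediaries and how many links they hold.

**Proposition 3.** *Assume the conditions of Proposition 2. For each $\varepsilon\in(0,1/2)$ there is an $M$ such that every efficient network with $n$ large has the following properties.*

*(a) The agents of degree at least $n^{1/k}/M$ form a core $\{1,\dots,m\}$ with $m=\Theta_\varepsilon(n^{1-1/k})$.*

*(b) For all but $\varepsilon n^2$ ordered pairs, every shortest path has exactly $k$ intermediaries, all in the core and all of degree at most $Mn^{1/k}$.*

**Proof.** Proposition 2 and Lemma 2(c) bound the number of exceptional pairs in (b) by $O(M^{-\eta}n^2)+o(n^2)$. This proves (b) for large $M$.

The core is an initial segment because degrees are sorted, and $m\le S(M/t)^\alpha=O_\varepsilon(n/t)$. Each core agent is the first intermediary of at most $(Mt)^{k+1}=M^{k+1}nt$ of the paths in (b). There are at least $n^2/3$ such paths, so $m=\Omega_\varepsilon(n/t)$. ∎

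#### 2.3.2 Single hub

Below quadratic costs, the asymptotic description can be made exact.

**Proposition 4.** *Let $1<\alpha<2$ and let $n$ be large. A network is efficient iff an agent of least cost is linked to all others and, subject to this, the network maximizes $\sum_i f_i(d_i)$. In an efficient network, the other agents have bounded degrees. All but a bounded number of them have a degree that maximizes $f_i$ over the positive integers.*

**Proof.** Let $g$ be efficient. Comparison with the star centered at agent $1$, together with (7), gives $S\le(1+o(1))n^\alpha$. Also,

$$(1-o(1))n^2=P_2\le\sum_i d_i^2\le d_1^{2-\alpha}S .$$

Hence $d_1\sim n$, and $d_2^\alpha\le S-d_1^\alpha$ gives $d_2=o(n)$.

Put $\delta=b(1)-b(2)$. Fix $\Lambda\ge1$ such that $\underline c(d^\alpha-1)-2\delta d\ge\underline c\,d^\alpha/2$ for all $d>\Lambda$. Among the agents other than $1$, let $B$ contain those of degree above $\Lambda$, and let $Z$ contain those not linked to $1$. Write $z=|Z|$.

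Form $g'$ by deleting every link that meets $B\cup Z$ and avoids agent $1$, and then linking $1$ to all of $Z$. At most $\sum_Bd_i+\Lambda z$ links are deleted. The members of $B\cup Z$ end with degree one, and the cost of agent $1$ rises by at most $\bar c\alpha n^{\alpha-1}z$. Since $U(g)\ge U(g')$ and (2) applies to $g'$,

$$(b(2)-b(3))R\le\sum_i[f_i(d_i)-f_i(d_i')]\le O(zn^{\alpha-1})-\frac{\underline c}{2}\sum_{i\in B}d_i^\alpha.\tag{8}$$

So both $R$ and $\sum_Bd_i^\alpha$ are $O(zn^{\alpha-1})$.

Suppose $z\ge1$. An agent $i\in Z$ has at most $\sum_{u:\,iu\in g}d_u$ others within distance two, and this sum does not involve agent $1$. Summed over $Z$, these counts total at most

$$\Lambda zd_2+\sum_{u\in B}d_u^2\le\Lambda zd_2+d_2^{2-\alpha}\sum_{u\in B}d_u^\alpha=o(zn).$$

Hence $R\ge(1-o(1))zn$, which contradicts $R=O(zn^{\alpha-1})$. Thus $Z$ is empty, and by (8) so is $B$. Equation (2) now gives the characterization.

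For the last claim, work in the network with agent $1$ removed, where degrees are at most $\Lambda$. The agents with $f_i(d_i+1)>f_i(d_i)$ must be pairwise linked, so their number is bounded.

Now suppose that two agents $i,j$ have $d_i,d_j\ge2$, and that both $f_i$ and $f_j$ would rise with one link fewer. If they were at distance at least four, we could replace links $ii'$ and $jj'$ by $i'j'$ and raise $U$. So all such agents lie in one ball of radius three, which has bounded size. By concavity of $f_i$, every remaining agent has an optimal degree. ∎

The residual problem in Proposition 4 minimizes a sum of convex functions of the degrees. Deza and Onn (2021, Theorem 1.2) reduce such problems to weighted matching.

#### 2.3.3 Complete and two-tier cores

For $j\in\{1,2\}$ with $j<\alpha$, put

$$\kappa_j=\frac{(2\alpha)^\alpha}{(\alpha+j)^{(\alpha+j)/2}(\alpha-j)^{(\alpha-j)/2}} .$$

The weighted arithmetic-geometric mean inequality gives

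$$\kappa_j\,x^{(\alpha+j)/2}y^{(\alpha-j)/2}\le(x+y)^\alpha\qquad(x,y\ge0).\tag{9}$$

For positive $x,y$, equality holds exactly when $x/y=(\alpha+j)/(\alpha-j)$. Define

$$K_\alpha=\kappa_1\quad(2<\alpha<3),\qquad K_\alpha=3(\kappa_2/2)^{2/3}\quad(3<\alpha<4).$$

Lemma 3 gives the inequality behind these constants, and Proposition 5 shows that they are attained. The constructions draw on cliques with pendant vertices and on projective planes, both classical tools for graphs of small diameter (see Erdős, Rényi and Sós, 1966).

**Lemma 3.** *Let $2<\alpha<4$ with $\alpha\ne3$. In any graph, let $y_u$ be the degree of $u$ and $W_u$ the number of walks of length $k-1$ starting at $u$. For all numbers $x_u\ge0$,*

$$K_\alpha\sum_u x_u^{1+\tau}W_u^\tau\le\sum_u(x_u+y_u)^\alpha .$$

**Proof.** For $k=2$ we have $W_u=y_u$, and the claim is (9). Let $k=3$, and put $\beta=\alpha-1=3\tau\in(2,3)$ and $s=(\alpha+2)/2$. We may discard isolated vertices. Define $\zeta_u\ge 0$ and $e_u$ by

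$$2y_u\zeta_u^\beta=\kappa_2x_u^{s}y_u^{(\alpha-2)/2},\qquad e_u=\frac{(x_u+y_u)^\alpha}{y_u}-2\zeta_u^\beta .$$

By (9), $e_u\ge0$. We first show, omitting subscripts, that

$$e\ge y^\beta\ \text{ if }\zeta\le2y,\qquad\text{and}\qquad e+\zeta^\beta\ge(y+\zeta/2)^\beta\ \text{ always}.\tag{10}$$

The second inequality is immediate when $\zeta>2y$. So let $w=\zeta/y\le2$ and $r=x/y$. Since $\beta\le s$,

$$\kappa_2r^s=2w^\beta\ge2^\alpha(w/2)^s .$$

Taking $(x,y)=(3,1)$ in (9) gives $\kappa_2\le4^\alpha/3^s$. Since $\alpha/s\le4/3$, it follows that $r\ge\frac32\,2^{-4/3}w\ge0.55w$.

Put $D=1+0.55w$. For $0\le w\le2$,

$$D^3-1-2w^2=w(1.65-1.0925w+0.166375w^2)\ge0,$$

$$D^3-(1+w/2)^2-w^2=w(0.65-0.3425w+0.166375w^2)\ge0 .$$

Indeed, the first quadratic decreases on $[0,2]$ to $0.1305$, and the second has negative discriminant. Multiply both inequalities by $D^{\beta-2}$ and use $1+r\ge D\ge\max\{w,1+w/2\}$. This gives

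$$(1+r)^\alpha\ge1+2w^\beta,\qquad(1+r)^\alpha\ge(1+w/2)^\beta+w^\beta .$$

Multiplying by $y^\beta$ proves (10).

Next, $W_u=\sum_{v\sim u}y_v$, where $v\sim u$ means that $v$ is a neighbor of $u$. The weighted mean inequality gives

$$K_\alpha x_u^{1+\tau}W_u^\tau=3(y_u\zeta_u^\beta)^{1-\tau}(\zeta_u^{\beta-1}W_u)^\tau\le\sum_{v\sim u}\bigl[(3-\beta)\zeta_u^\beta+\beta\zeta_u^{\beta-1}y_v\bigr].$$

Also $(x_u+y_u)^\alpha=\sum_{v\sim u}(2\zeta_u^\beta+e_u)$. It therefore suffices to prove, for every edge $uv$, that

$$\beta\zeta_u^{\beta-1}y_v+\beta\zeta_v^{\beta-1}y_u\le(\beta-1)(\zeta_u^\beta+\zeta_v^\beta)+e_u+e_v.\tag{11}$$

We assume $\zeta_u\ge\zeta_v$ and use Young's inequality, $\beta a^{\beta-1}a'\le(\beta-1)a^\beta+(a')^\beta$.

If $\zeta_u>2y_u$, then $\zeta_v^{\beta-1}y_u\le\zeta_u^{\beta-1}\zeta_v/2$. By Young's inequality and (10), the left side of (11) is at most

$$\beta\zeta_u^{\beta-1}(y_v+\zeta_v/2)\le(\beta-1)\zeta_u^\beta+\zeta_v^\beta+e_v,$$

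which suffices.

If $\zeta_u\le2y_u$, then Young's inequality and (10) bound the second term of (11) by $(\beta-1)\zeta_v^\beta+e_u$. The first term is at most $(\beta-1)\zeta_u^\beta+e_v$. This follows in the same way when $\zeta_v\le2y_v$, and otherwise from $y_v<\zeta_u/2$ and $\beta/2\le\beta-1$. ∎

The next result assumes that many agents have nearly the lowest cost. This holds, for example, when the $c_i$ are the quantiles of a fixed distribution on $[\underline c,\bar c]$.

**Proposition 5.** *Let $2<\alpha<4$ with $\alpha\ne3$, and suppose that $c_m-c_1\to0$ whenever $m=o(n)$. Then*

$$\max_gU(g)=n(n-1)b(k+1)-(K_\alpha c_1+o(1))\,n^{1+\tau}.\tag{12}$$

*(a) If $\alpha<3$, every efficient network has a core $\{1,\dots,m\}$ with $m\sim\sqrt{n(\alpha-1)/(\alpha+1)}$. All but $o(m^2)$ pairs in the core are linked, and all but $o(n)$ other agents have exactly one link to it.*

*(b) If $\alpha>3$, the value (12) is attained by the two-tier network constructed below.*

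**Proof.** *Constructions.* We use the cheapest $o(n)$ agents as hubs and give every other agent one link. It suffices to achieve diameter at most $k+1$ with $S\sim K_\alpha n^{1+\tau}$.

For $k=2$, choose $x,y$ with $xy=n$ and $x/y=(\alpha+1)/(\alpha-1)$. Form a clique on $\lceil y\rceil$ hubs and distribute the other agents evenly among them. The diameter is three, and equality in (9) gives $S\sim y(x+y)^\alpha=\kappa_1n^{1+\tau}$.

For $k=3$, choose $x,y,z$ with

$$xyz=n,\qquad \frac xy=\frac{\alpha+2}{\alpha-2},\qquad 2yz^{\alpha-1}=(x+y)^\alpha .$$

All three are $\Theta(n^{1/3})$. By the prime number theorem, there is a prime $q\sim y$. Take one *upper hub* for each of the $q^2+q+1$ lines of the projective plane of order $q$. Assign each of $\lceil yz\rceil$ *lower hubs* an independent uniformly random point, and link it to the $q+1$ lines through that point. By Chernoff's bound and a union bound, some assignment gives every upper hub degree $(1+o(1))z$. Distribute the remaining agents evenly among the lower hubs.

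Any two lower hubs have a common neighbor, and every other agent is linked to a lower hub. The diameter is therefore at most four. Equality in (9) gives $K_\alpha x^{1+\tau}=3y^{1-\tau}z^{2\tau}$, so

$$S\sim yz(x+y)^\alpha+y^2z^\alpha=3y^2z^\alpha=K_\alpha n^{1+\tau}.$$

*Lower bound.* Let $g$ be efficient, and let $Q$ be the set of agents with degree at least $t/\log n$. Then $|Q|\le S(\log n/t)^\alpha=o(n)$. For $u\in Q$, let $y_u$ and $x_u$ count its neighbors inside and outside $Q$. Define $W_u$ using the subgraph induced by $Q$.

By Proposition 2 and Lemma 2(c), all but $o(n^2)$ pairs have a shortest path of length $k+1$ with endpoints outside $Q$ and intermediaries inside $Q$. Choose one for each such unordered pair, and include both orientations. This gives $F\sim n^2$ paths.

Choose one of them uniformly at random. Let $X$ be its first intermediary and $p$ the distribution of $X$. By symmetry, the last intermediary also has distribution $p$. Revealing $X$, then the other intermediaries, and then the two endpoints gives

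$$\log F\le H(X)+\mathbb E\log(x_X^2W_X).\tag{13}$$

Moreover, $p(u)\le nx_u/F$, so $\log(F/n)\le H(X)+\mathbb E\log x_X$. Combine (13) and this inequality with weights $\tau$ and $1-\tau$. Then (3) and Lemma 3 give

$$Fn^{\tau-1}\le\sum_{u\in Q}x_u^{1+\tau}W_u^\tau\le S/K_\alpha .$$

Together with (7) and the constructions, this proves (12) and (b). It also shows that $S\sim K_\alpha n^{1+\tau}$.

*Structure.* Let $k=2$, and consider the three quantities

$$(1-\tau)\,\mathbb E\log\frac{nx_X}{Fp(X)},\qquad \mathbb E\log\frac{d_X^\alpha}{\kappa_1x_X^{1+\tau}y_X^\tau},\qquad \mathbb E\log\frac{Sp(X)}{d_X^\alpha}.$$

The first two have nonnegative integrands, and the third is a relative entropy. By (13), their sum is at most $\log\bigl(Sn^{1-\tau}/(\kappa_1F)\bigr)=o(1)$. Hence each tends to zero.

Apply Markov's inequality to the first two and Pinsker's inequality to the third. We obtain a set $Q'\subseteq Q$ with $p(Q')\to1$ on which, uniformly,

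$$p(u)\sim x_u/n,\qquad d_u^\alpha\sim\kappa_1x_u^{1+\tau}y_u^\tau,\qquad d_u^\alpha\sim Sp(u).$$

These relations give $x_uy_u\sim n$. Near-equality in (9) also forces $x_u/y_u\to(\alpha+1)/(\alpha-1)$. Writing $\mu=\sqrt{n(\alpha-1)/(\alpha+1)}$, we conclude that $y_u\sim\mu$, $x_u\sim n/\mu$ and $p(u)\sim1/\mu$. Thus $m:=|Q'|\sim\mu$.

All but $o(n^2)$ of the chosen paths have both intermediaries in $Q'$. An ordered linked pair $u,v\in Q'$ carries at most $x_ux_v\sim n^2/m^2$ of them, so almost all pairs in $Q'$ are linked. These paths start at $n-o(n)$ distinct agents outside $Q$, while $Q'$ has only $\sum_{Q'}x_u\sim n$ links to agents outside $Q$. Hence all but $o(n)$ agents have exactly one link to $Q'$.

Finally, $\sum_{u\notin Q'}d_u^\alpha=o(S)$. Because degrees are sorted, every member of $\{1,\dots,m\}\setminus Q'$ has degree $\Omega(\sqrt n)$. This set therefore has $o(m)$ members and total degree $o(n)$. The set $Q'\setminus\{1,\dots,m\}$ has the same size, and so also has total degree $o(n)$. Replacing $Q'$ by $\{1,\dots,m\}$ preserves both conclusions and proves (a). ∎

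#### 2.3.4 Integer exponents

With linear costs, additional direct links appear when costs fall below $b(1)-b(2)$. An analogous threshold occurs at every integer exponent, so the condition in Proposition 2 cannot be dropped.

We use Theorem 1.1 of Cames van Batenburg and Korsky (2026). It states that, for fixed $k$, the largest graph of maximum degree at most $\Delta$ and diameter at most $k$ has $(1+o(1))\Delta^k$ vertices as $\Delta\to\infty$.

**Proposition 6.** *Let $\alpha=k\ge2$ be an integer. Fix $\rho\in(0,1]$ and $c<\sigma=b(k)-b(k+1)$, and suppose that at least $\rho n$ agents have $c_i\le c$. Then every efficient network satisfies*

$$P_k\ge\Bigl(\rho^2\,\frac{\sigma-c}{\sigma-c_1}-o(1)\Bigr)n^2 .$$

*In particular, if all costs equal $c$, almost all pairs are at distance $k$ rather than $k+1$.*

**Proof.** On $(1-o(1))\rho n$ of the agents with $c_i\le c$, place a graph of diameter at most $k$ and maximum degree at most $(1+o(1))(\rho n)^{1/k}$. Take its union with the benchmark $g_0$, whose cost is $o(n^2)$. By Minkowski's inequality, the union costs at most $(c\rho^2+o(1))n^2$. Hence an efficient network has

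$$U\ge n^2\bigl[b(k+1)+\rho^2(\sigma-c)-o(1)\bigr].$$

Since $U\ge0$, we have $S=O(n^2)$. Lemma 2(a) and Hölder's inequality give $P_j\le n^{1-j/k}S^{j/k}=o(n^2)$ for $j<k$. Lemma 2(a) also gives $P_k\le S$. Therefore

$$U\le n^2b(k+1)+(\sigma-c_1)P_k+o(n^2).$$

Comparing the two bounds proves the claim. ∎

## 3 Conclusion

The generalized star found under linear separable costs is the first of a sequence of efficient structures. It is efficient, together with isolated agents, under all concave costs. In large populations with bounded positive cost coefficients, a single hub persists for $1<\alpha<2$. For every non-integer $\alpha>1$, the typical distance is $\lfloor\alpha\rfloor+1$ and the core consists of the cheapest agents. At an integer exponent, the level of costs determines whether this distance prevails.

For $\alpha\ge2$, our distance results concern almost all pairs and do not determine the diameter. We have not found the leading constant of the loss for $\alpha>4$ or for integer $\alpha\ge2$. We have also not shown that the two-tier structure is the only one attaining the constant for $3<\alpha<4$. These questions, and the transfers needed to make the efficient networks stable, are left for further work.
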